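\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fractional Primal-dual Averaging for Strongly Convex Optimization:\\
Beyond the $1/t$ Rate in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging with weights fixed in advance gives the rate $O(1/t)$ for non-smooth strongly convex optimization. This rate is called optimal, but with exact subgradients the classical lower bound needs a dimension as large as $t$. We determine the best exponent that averaging can reach when the dimension is fixed. We first present \textit{fractional primal-dual averaging} (FPDA), in which the primal average has an order $\alpha\in(0,1)$. Its last iterate keeps the dimension-free rate $O(1/t)$. We further prove that in every fixed dimension the same iterate has worst-case error $O(t^{-1-\alpha+\epsilon})$ for every $\epsilon>0$, with no smoothness, sharpness or polyhedral assumption. No averaging scheme can beat the order $t^{-2}$, even on the line, so the optimal exponent is $2$. In contrast, gradient descent averaging (GDA) and strongly convex primal-dual averaging (SC-PDA) have worst-case error $\Omega(1/t)$ already in dimensions two and three, respectively.
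\end{abstract}

\section{Introduction}

Averaging enters subgradient methods in several ways. Dual averaging (DA) combines past gradients \cite{nesterov09}. Output averaging (OA) combines past iterates into the reported solution \cite{lacoste}. Primal averaging (PA) evaluates the next gradient at such a combination, so that the last iterate itself converges \cite{shikhman,cutkosky}.

Tao, Li, Pan and Tao \cite{tao} brought these schemes together for strongly convex objectives. Their GDA has the rate $O(1/t)$ after OA, and their SC-PDA has this rate for the last iterate, which they call individual convergence. Both algorithms only form linear combinations, with coefficients that do not depend on the objective.

The optimality of $O(1/t)$ rests on two lower bounds. One needs noisy gradients \cite{agarwal}. The other uses a new coordinate at every step \cite{ny}. Neither applies to a deterministic run that is much longer than the number of variables. Cutting-plane methods converge linearly in that regime \cite{ny}, but their updates are nonlinear in the observed subgradients and are built around the dimension. Can plain averaging, which never inspects a gradient and is not told the dimension, also improve on $1/t$ in the worst case?

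We show that it can, by almost a full power of $t$. The idea is to average more than GDA does and less than SC-PDA does. Our contributions are the following.
\begin{itemize}
\item We present FPDA, whose PA step is a Ces\`aro mean of order $\alpha\in(0,1)$. Its individual rate is $O(1/t)$ uniformly in the dimension, and $O(t^{-1-\alpha+\epsilon})$ in each fixed dimension. To our knowledge, no worst-case exponent above $1$ was known for a fixed-coefficient method, even in the plane.
\item We prove an $\Omega(t^{-2})$ lower bound for all averaging schemes, which identifies the optimal exponent in every dimension. We also construct examples in $\R^2$ and $\R^3$ on which the rates of GDA and SC-PDA in \cite{tao} are tight. The improvement therefore requires a change of algorithm.
\end{itemize}

\section{Preliminaries and Notations}

We consider the regularized problem
\begin{equation}\label{problem}
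\min_{\w\in\R^d} f(\w)=h(\w)+\frac{\mu}{2}\|\w\|^2,
\end{equation}
of which the SVM objective in \cite{tao} is an example. The norm is Euclidean, $\w_*$ is the minimizer, and $\nabla f(\w_k)$ is the subgradient returned at step $k$. The oracle is exact and may return any subgradient at each call. Constraints are treated in Section~\ref{sec:ext}.

{\bf Definition 1.} For $\mu,M>0$, the class $\F_d(\mu,M)$ consists of the functions (\ref{problem}) for which $h$ is convex and $M$-Lipschitz on $\R^d$.

The points to be averaged are the gradient descent steps
$$\vv_k=\w_k-\tfrac1\mu\nabla f(\w_k)\in-\tfrac1\mu\,\partial h(\w_k).$$

{\bf Definition 2.} An \textit{averaging scheme} starts at $\w_0=\mathbf 0$ and queries $\w_t=\sum_{k<t}c_{t,k}\vv_k$, where the numbers $c_{t,k}\ge0$ are fixed in advance. An \textit{output} after $T$ calls is any fixed linear combination of $\vv_0,\dots,\vv_{T-1}$.

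{\bf Definition 3.} A scheme has \textit{individual exponent} $\rho$ in dimension $d$ if, for some constant $C$,
$$f(\w_t)-f(\w_*)\le \frac{CM^2}{\mu t^{\rho}}$$
for all $t\ge1$, all $f\in\F_d(\mu,M)$ and all choices of subgradients.

Note that $C$ may depend on $d$ but not on $f$. In particular, the number of kinks of $f$ and their positions may vary with the horizon.

\section{Related Work}

We first recall the two algorithms of \cite{tao}, without constraints and with their choice $\gamma_t=a_t$. Let $A_t=\sum_{k\le t}a_k$. GDA is
\begin{equation}\label{gda}
\w_{t+1}=\frac1{A_t}\sum_{k\le t}a_k\vv_k,
\end{equation}
and SC-PDA adds a PA step,
\begin{equation}\label{scpda}
\w_t^+=\frac1{A_t}\sum_{k\le t}a_k\vv_k,\qquad
\w_{t+1}=\frac{A_t}{A_{t+1}}\w_t+\frac{a_{t+1}}{A_{t+1}}\w_t^+.
\end{equation}
Their $O(1/t)$ bounds use $a_t=t$, in which case we take $\w_1=\mathbf 0$. Both are averaging schemes.

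Later work has sharpened the dimension-free theory. For the subgradient method with predetermined stepsizes, the best anytime last-iterate rate is $(\log t)/t$ \cite{lastiter}. With stepsizes proportional to $1/t$, the best constant for outputs in the convex hull of the iterates is $\pi^2/8$ \cite{zhu}. For general convex objectives, Beretta et al.\ \cite{beretta} determine how the last-iterate error with a constant stepsize depends on the dimension. What is at stake there is a logarithmic factor.

Faster rates are known for special instances. GDA is dual to the Frank--Wolfe method with open-loop steps \cite{bach15}. That method reaches $O(1/t^2)$ when the solution is interior, as in herding \cite{herding}, and under certain conditions on the feasible set \cite{wirth}. These are the closest upper bounds to ours. They assume additional geometry and their constants depend on it, so they give no exponent above $1$ in the sense of Definition~3.

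Fractional time derivatives \cite{hai} and momentum at several time scales \cite{lucas} have been used in gradient methods before. Our proofs also borrow several ideas. Comparing the last iterate with earlier ones comes from \cite{shamir,zamani}. Deriving a H\"older estimate from rescaling and a Liouville theorem follows Simon \cite{simon}, and the passage to the limit uses Young's integral \cite{young}. Deducing bounded variation from convexity is familiar from reflection in convex domains \cite{tanaka}. Our spiral example is inspired by the planar cycles of the heavy-ball method in \cite{goujaud}.

\section{Proposed FPDA Algorithm}

In this section we define FPDA and state its two convergence bounds. The proofs are collected in the supplementary material.

\subsection{FPDA and Dimension-free Convergence}

Fix $\alpha\in(0,1)$ and define $b_n$ by $\sum_{n\ge0}b_nx^n=(1-x)^{-\alpha}$. These weights are positive and decreasing, and $b_n\sim n^{\alpha-1}/\Gamma(\alpha)$. The key steps are
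\begin{equation}\label{fpda}
\w_t^+=\frac1{t+1}\sum_{k=0}^t\vv_k,\qquad
\w_{t+1}=\frac1{W_{t+1}}\sum_{j=0}^t(j+1)\,b_{t-j}\,\w_j^+,
\end{equation}
where, for $t\ge1$,
\begin{equation}\label{W}
W_t=\sum_{j=1}^t j\,b_{t-j}=\frac{\Gamma(t+1+\alpha)}{\Gamma(t)\Gamma(2+\alpha)}
=\frac{t}{1+\alpha}\sum_{n=0}^tb_n\asymp t^{1+\alpha}.
\end{equation}
At $\alpha=0$ this is GDA with uniform weights. At $\alpha=1$ the second step is the PA step of (\ref{scpda}) with $a_t=t$.

\begin{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Individual Output:}}
\caption{FPDA}
\begin{algorithmic}[1]
\REQUIRE strong convexity parameter $\mu$, order $\alpha\in(0,1)$.
\STATE Initialize $\w_0=\mathbf 0$, $b_0=1$.
\FOR{$t=0,1,2,\dots$}
\STATE Gradient descent step: $\vv_t=\w_t-\nabla f(\w_t)/\mu$.
\STATE Dual averaging step: $\w_t^+=\frac1{t+1}\sum_{k\le t}\vv_k$.
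\STATE Fractional primal averaging step: $\w_{t+1}=W_{t+1}^{-1}\sum_{j\le t}(j+1)b_{t-j}\w_j^+$.
\STATE Weight update: $b_{t+1}=b_t(t+\alpha)/(t+1)$.
\ENDFOR
\ENSURE $\w_{t+1}$
\end{algorithmic}
\end{algorithm}

Replacing $f$ by $(\mu/M^2)f(M\,\cdot/\mu)$, we assume $\mu=M=1$ in all lemmas and proofs. Put $\uu_t=\w_t-\w_*$ and $\psi(\uu)=f(\w_*+\uu)-f(\w_*)-\frac12\|\uu\|^2$, and define
$$\p_t=\vv_t-\w_*,\qquad \Z_t=\sum_{k<t}\p_k,\qquad \U_t=W_t\uu_t,\qquad \Phi_t=W_t\psi(\uu_t).$$
We set $\p_t$ and $b_t$ to zero for $t<0$, and $W_t,\Z_t,\U_t,\Phi_t$ to zero for $t\le0$. Then
\begin{equation}\label{conv}
\U_t=\sum_{n\ge0}b_n\Z_{t-n},\qquad
f(\w_t)-f(\w_*)=\frac{\Phi_t}{W_t}+\frac{\|\U_t\|^2}{2W_t^2}\quad(t\ge1).
\end{equation}
The following lemma contains all that we use about $f$.

{\bf Lemma 1.} We have $\|\p_t\|\le2$ and $\Phi_t\ge0$. For all integers $s,t$,
\begin{equation}\label{basic}
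\Phi_t-\theta_{s,t}\Phi_s+\ip{\p_t}{\U_t-\theta_{s,t}\U_s}\le0,
\end{equation}
where $\theta_{s,t}=1$ if $s\le\max\{t,0\}$ and $\theta_{s,t}=W_t/W_s$ otherwise.

{\bf Theorem 1.} Let $\{\w_t\}$ be generated by FPDA. For every $d$, every $f\in\F_d(\mu,M)$ and every $t\ge1$,
$$f(\w_t)-f(\w_*)\le\frac{12M^2}{\alpha\mu t}.$$

{\bf Remark 1.} Thus a fractional amount of PA is enough for the optimal dimension-free individual rate.

\subsection{Individual Convergence in Fixed Dimension}

The proof of Theorem~1 allows $\Z_t$ to grow like $\sqrt t$, as it does when the $\p_k$ are orthonormal. We show that in fixed dimension there is much more cancellation. Let
\begin{equation}\label{exponents}
0<\epsilon<\frac{\alpha(1-\alpha)}{25},\qquad \sigma=\frac{1-\alpha+\epsilon}{2},\qquad
X_T=\max_{s<t\le T+1}\frac{\|\Z_t-\Z_s\|}{(t-s)^\sigma}.
\end{equation}
Note that $\alpha+\sigma<1$ and $\sigma+(\alpha+\sigma)=1+\epsilon$.

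{\bf Lemma 2.} There is $C=C(\alpha,\epsilon)$ such that, for all integers $s,t\le T$,
$$\|\U_t-\U_s\|\le CX_T|t-s|^{\alpha+\sigma},\qquad |\Phi_t-\Phi_s|\le CX_T^2|t-s|^{\epsilon}.$$

It remains to bound $X_T$. If it were unbounded, we could magnify the worst time window and obtain a nonzero trajectory in continuous time. The next lemma excludes such a trajectory. Its variable $r$ is time measured backwards from the end of the window.

{\bf Lemma 3.} Let $z,y:[0,\infty)\to\R^d$ and $\phi:[0,\infty)\to\R$ vanish at $0$ and be globally H\"older with exponents $\sigma$, $\alpha+\sigma$ and $\epsilon$, respectively. Suppose that
\begin{equation}\label{ylim}
y(r)=\frac1{\Gamma(\alpha)}\int_0^\infty\big[(x-r)_+^{\alpha-1}-x^{\alpha-1}\big]z(x)\,dx,
\end{equation}
where $(x-r)_+^{\alpha-1}=0$ for $x\le r$, and that
\begin{equation}\label{ineqlim}
\int_{r_1}^{r_2}\ip{y(x)-y(r)}{dz(r)}\le\int_{r_1}^{r_2}\big(\phi(x)-\phi(r)\big)\,dr
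\end{equation}
whenever $0<r_1<r_2\le x$. Suppose also that one of the following holds:

(i) for some $R>0$, both $y$ and $\phi$ are constant on $[R,\infty)$, and $\phi(R)\le0$;

(ii) (\ref{ineqlim}) also holds with $x=0$, for all $0<r_1<r_2$.

\noindent Then $z\equiv0$.

The left side of (\ref{ineqlim}) is a Riemann--Stieltjes integral. It exists because the H\"older exponents of $y$ and $z$ add up to more than one \cite{young}. Lemmas 1--3 lead to our main result.

{\bf Theorem 2.} Let $\{\w_t\}$ be generated by FPDA of order $\alpha\in(0,1)$. For every $d\ge1$ and $\epsilon>0$ there is a finite $C(d,\alpha,\epsilon)$ such that, for every $f\in\F_d(\mu,M)$, every choice of subgradients and every $t\ge1$,
$$f(\w_t)-f(\w_*)\le C(d,\alpha,\epsilon)\,\frac{M^2}{\mu\,t^{1+\alpha-\epsilon}}.$$

{\bf Remark 2.} The rate $1/t$ in Theorem~1 comes from the squared increments $\|\p_k\|^2$ of $\Z$. In the limit, convexity forces $z$ to have bounded variation in every direction that the trajectory has already explored. In $\R^d$ a new direction can appear at most $d$ times. Between those times $z$ is continuous and of locally bounded variation, so the squared increments disappear.

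{\bf Remark 3.} The algorithm uses neither $d$, $M$ nor the horizon, but it stores all past dual averages. The constant in Theorem~2 comes from compactness and is not explicit. It must grow with $d$, by the lower bound in \cite{ny}.

\section{Lower Bounds for Averaging Schemes}

We first show that Theorem~2 cannot be pushed beyond the exponent $2$ by any other choice of weights.

{\bf Theorem 3.} For every averaging scheme, every $T\ge1$ and every output $\hat\w$ after $T$ calls, there are $f\in\F_1(\mu,M)$ and a choice of subgradients such that
$$f(\hat\w)-f(\w_*)\ge\frac{M^2}{2\mu(T+1)^2}.$$
In dimension two, half of this bound holds with an oracle that always returns the same subgradient at the same point.

An example on the line embeds in every $\R^d$. Taking $\alpha$ close to $1$ in Theorem~2, we obtain the following.

{\bf Corollary 1.} In every dimension $d\ge1$, the supremum of the individual exponents of averaging schemes equals $2$.

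The next theorem shows that the algorithms of \cite{tao} gain nothing in order from a small dimension.

{\bf Theorem 4.} Let $a_t=t$.

(1) For every $T\ge1$ there is $f\in\F_2(\mu,M)$ on which every linear combination $\hat\w$ of the GDA iterates $\w_1,\dots,\w_{T+1}$ has $f(\hat\w)-f(\w_*)\ge M^2/(16\mu T)$.

(2) There is an absolute $c>0$ such that, for every sufficiently large $T$, some run of SC-PDA on some $f\in\F_3(\mu,M)$ has $f(\w_T)-f(\w_*)\ge cM^2/(\mu T)$.

{\bf Remark 4.} The two examples work differently. GDA keeps jumping across a narrow valley and never sees the slope of its floor. SC-PDA has too little damping and can be driven along an expanding spiral.

\section{Extension to Constrained and General Convex Problems}\label{sec:ext}

Let $\mathbf Q\ni\mathbf 0$ be closed and convex, with projection $P$, and let $\tilde f=f+M\operatorname{dist}(\cdot,\mathbf Q)$. Then $\tilde f\in\F_d(\mu,2M)$, and a subgradient of $\tilde f$ costs one subgradient of $f$ and one projection. Since $h$ is $M$-Lipschitz and $\|P\w\|\le\|\w\|$, we have $f(P\w)\le\tilde f(\w)$ and hence $\min\tilde f=\min_{\mathbf Q}f$.

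{\bf Corollary 2.} If FPDA is run on $\tilde f$, then $f(P\w_t)-\min_{\mathbf Q}f$ satisfies the bounds of Theorems 1 and 2 with $2M$ in place of $M$.

Now let $h$ be convex and $M$-Lipschitz, with a minimizer of norm at most $D$. For $f$ as in (\ref{problem}), we have $h(\w)-\min h\le f(\w)-\min f+\mu D^2/2$.

{\bf Corollary 3.} With $\mu=MD^{-1}T^{-(1+\alpha)/2}$, FPDA satisfies
$$h(\w_T)-\min h\le\big(C(d,\alpha,\epsilon)+\tfrac12\big)\,MD\,T^{-(1+\alpha)/2+\epsilon}.$$

{\bf Remark 5.} For non-smooth convex problems in fixed dimension, predetermined coefficients thus improve the classical rate $T^{-1/2}$ to $T^{-1+\delta}$, for any $\delta>0$. Theorem~2 has no extension to general stochastic oracles, for which $\Omega(1/t)$ holds on the line \cite{agarwal}.

\section{Conclusion}

We asked how far the $O(1/t)$ rates of GDA and SC-PDA can be improved with exact subgradients in fixed dimension. For these two algorithms they are tight in dimension three. For averaging schemes as a class the optimal exponent is $2$, and FPDA approaches it while keeping the dimension-free rate. We have not determined the dependence of the constant on $d$, whether the exponent $2$ is attained, or whether negative coefficients in the queries can exceed it.

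\clearpage
\section{Supplementary Material}

Throughout, $\mu=M=1$ unless another Lipschitz constant is stated.

\subsection{Proof of Lemma 1}

We have $-\vv_t\in\partial h(\w_t)$ and $-\w_*\in\partial h(\w_*)$, so $\|\p_t\|\le2$. Moreover,
$$\psi(\uu)=h(\w_*+\uu)-h(\w_*)+\ip{\w_*}{\uu}.$$
Hence $\psi$ is convex and nonnegative, $\psi(\mathbf 0)=0$, and $-\p_t\in\partial\psi(\uu_t)$ for $t\ge0$.

For $t\le0$ the left side of (\ref{basic}) is zero. For $s,t\ge1$, let $\lambda=\theta_{s,t}W_s/W_t$. Since $W_t$ increases, $\lambda\in[0,1]$, and
$$\psi(\uu_t)+\ip{\p_t}{\uu_t-\lambda\uu_s}\le\psi(\lambda\uu_s)\le\lambda\psi(\uu_s).$$
Multiplying by $W_t$ gives (\ref{basic}). For $s\le0<t$, use the point $\mathbf 0$ in place of $\lambda\uu_s$. \hfill$\square$

\subsection{Proof of Theorem 1}

Write $\Delta F_j=F_j-F_{j-1}$. If $0=P_0\le P_1\le\dots\le P_t$, then
$\sum_{j=1}^tP_j\Delta F_j=\sum_{j=1}^t(P_j-P_{j-1})(F_t-F_{j-1})$. So Lemma~1 implies
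\begin{equation}\label{mult}
\sum_{j=1}^tP_j\Delta\Phi_j\le-\Big\langle\p_t,\sum_{j=1}^tP_j\Delta\U_j\Big\rangle.
\end{equation}
By (\ref{conv}), $\Delta\U_j=\sum_{k<j}b_{j-1-k}\p_k$. We make two choices of $P$.

First, let $\sum_n e_nx^n=(1-x)^{\alpha-1}$. The $e_n$ are positive and decreasing. With $P_j=e_{t-j}$, the sum on the right of (\ref{mult}) is $\Z_t$. Summing over $t\le n$ gives
$\sum_{t\le n}\ip{\p_t}{\Z_t}\le-\sum_{j\le n}e_{n-j}\Phi_j\le0$. Therefore
$\|\Z_{n+1}\|^2\le\sum_{t\le n}\|\p_t\|^2\le4(n+1)$. By (\ref{W}) and (\ref{conv}), $\|\uu_T\|\le2(1+\alpha)/\sqrt T$.

Second, let $\sum_{n\ge1}q_nx^n=1-(1-x)^\alpha$. The $q_n$ are positive and decreasing, and they sum to one. Consider a random walk that starts at $T+1$ and moves down by $n$ with probability $q_n$. It visits $i$ with probability $b_{T+1-i}$. For $j\le t\le T$, its first visit to $(-\infty,t]$ is at $j$ with probability
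$$P_{t,j}=\sum_{i=t+1}^{T+1}b_{T+1-i}\,q_{i-j},$$
which is nondecreasing in $j$. Conditioning on this first visit gives $\sum_{j=k+1}^tP_{t,j}b_{j-1-k}=b_{T-k}$ for $k<t$. Hence
$$\sum_{j=1}^tP_{t,j}\Delta\U_j=\sum_{k<t}b_{T-k}\p_k=:\V_t.$$
Also, $\sum_{t=j}^TP_{t,j}=\sum_{i=j+1}^{T+1}b_{T+1-i}(i-j)q_{i-j}=\alpha$, because this is the coefficient of $x^{T+1-j}$ in $(1-x)^{-\alpha}\cdot\alpha x(1-x)^{\alpha-1}$. Summing (\ref{mult}) over $t$, we get
$$\alpha\Phi_T\le-\sum_{t=0}^T\ip{\p_t}{\V_t}
=\sum_{t=0}^T\frac{\|\V_t\|^2-\|\V_{t+1}\|^2}{2b_{T-t}}+\sum_{t=0}^T\frac{b_{T-t}}2\|\p_t\|^2\le2\sum_{n=0}^Tb_n.$$
The last step uses that $\V_0=\mathbf 0$ and that $1/b_{T-t}$ decreases in $t$. Consequently,
$$f(\w_T)-f(\w_*)\le\frac{2(1+\alpha)}{\alpha T}+\frac{2(1+\alpha)^2}{T}\le\frac{12}{\alpha T}.$$
\hfill$\square$

\subsection{Proof of Lemma 2}

Write $X=X_T$. Constants depend only on $\alpha$ and $\epsilon$. From $b_{n-1}-b_n=(1-\alpha)b_{n-1}/n$ and the asymptotics of $b_n$,
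\begin{equation}\label{kernel}
b_n\le C(n+1)^{\alpha-1}\quad(n\ge0),\qquad |b_{n-\ell}-b_n|\le C\ell n^{\alpha-2}\quad(n\ge2\ell\ge2).
\end{equation}
Since $\sum_{n\ge0}(b_{n-\ell}-b_n)=0$, (\ref{conv}) gives
\begin{equation}\label{Uinc}
\U_{t-\ell}-\U_t=\sum_{n\ge0}(b_{n-\ell}-b_n)(\Z_{t-n}-\Z_t).
\end{equation}
Use $\|\Z_{t-n}-\Z_t\|\le Xn^\sigma$ and split the sum at $n=2\ell$. As $\alpha+\sigma<1$, both parts are at most $CX\ell^{\alpha+\sigma}$. This is the first bound.

For $m<n\le T+1$, let $D(m,n)=\sum_{m\le t<n}\ip{\p_t}{\U_t-\U_m}$. Then $D(m,m+1)=0$, and for $m<l<n$,
$$D(m,n)=D(m,l)+D(l,n)+\ip{\Z_n-\Z_l}{\U_l-\U_m}.$$
Repeated bisection yields the discrete form of Young's estimate,
\begin{equation}\label{youngd}
|D(m,n)|\le CX^2\sum_{j\ge0}2^j\Big(\frac{n-m}{2^j}\Big)^{1+\epsilon}\le CX^2(n-m)^{1+\epsilon}.
\end{equation}

Let $I$ be an interval of integers such that $I\cup\{s\}\subset(-\infty,T]$ has diameter at most $\ell$, where $\ell\ge1$. We claim that
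\begin{equation}\label{window}
\sum_{t\in I}\big[\Phi_t-\Phi_s+\ip{\p_t}{\U_t-\U_s}\big]\le
\begin{cases}
0,& s\le\max\{\min I,0\},\\
CX^2\ell^{1+\epsilon}\min\{1,\ell/s\}^{1-\alpha-\sigma},& s\ge1.
\end{cases}
\end{equation}
The first case is Lemma~1. In the second case, Lemma~1 and $\Phi_s\ge0$ bound the left side by
$-\ip{\sum_{t\in I}(1-\theta_{s,t})\p_t}{\U_s}$.
Since $W_{j-1}/W_j=(j-1)/(j+\alpha)\ge(j-1)/(j+1)$, we have $W_t/W_s\ge(t/s)^2$ for $0\le t\le s$. Thus $1-\theta_{s,t}$ is nonincreasing in $t$ and lies in $[0,\min\{1,2\ell/s\}]$ on $I$. By Abel summation, the weighted sum of the $\p_t$ has norm at most $CX\ell^\sigma\min\{1,\ell/s\}$. Together with $\|\U_s\|\le CXs^{\alpha+\sigma}$, this proves (\ref{window}).

By (\ref{youngd}) and the first bound, $|\sum_{t\in I}\ip{\p_t}{\U_t-\U_s}|\le CX^2\ell^{1+\epsilon}$. So (\ref{window}) gives
$$\sum_{j\in I}(\Phi_j-\Phi_s)\le CX^2\ell^{1+\epsilon}.$$
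Given $s\ne t$, take $\ell=|t-s|$, and let $I$ consist of the integers between $s$ and $t$ that are within $\ell/2$ of $t$. Then $|I|\ge\ell/2$, so some $s'\in I$ has $\Phi_{s'}\le\Phi_s+2CX^2\ell^\epsilon$. Repeat with $s'$ in place of $s$. The distance to $t$ is at least halved each time, so we reach $t$ and obtain $\Phi_t\le\Phi_s+CX^2\ell^\epsilon$. Exchanging $s$ and $t$ completes the proof. \hfill$\square$

\subsection{Proof of Lemma 3}

\textit{Step 1: an average of $y$ that solves a second-order equation.} For $r>0$ define
$$\K F(r)=\int_1^\infty F(\theta r)(\theta-1)^{-\alpha}\theta^{-2}\,d\theta,\qquad Y=\K y,\qquad G=\K\phi.$$
Put $\gamma=\Gamma(1-\alpha)$ and $B=\gamma\,\Gamma(\alpha)$, so that $\K1=\alpha B$. For $x>r$, the substitution $1/\theta=1-s+sr/x$ gives
$$\K\big[(x-\cdot)_+^{\alpha-1}\big](r)
=x^{\alpha-1}\int_0^1\Big(1-s+\frac{sr}x\Big)s^{-\alpha}(1-s)^{\alpha-1}ds
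=Bx^{\alpha-1}\Big(\alpha+(1-\alpha)\frac rx\Big).$$
The integrand of (\ref{ylim}) has $L^1$ norm $O(r^{\alpha+\sigma})$, so Fubini's theorem applies and
$$Y(r)=\gamma(1-\alpha)\,r\int_r^\infty x^{\alpha-2}z(x)\,dx-\gamma\alpha\int_0^rx^{\alpha-1}z(x)\,dx.$$
Thus $Y$ is $C^1$ on $(0,\infty)$, and
\begin{equation}\label{Yprime}
Y'(r)=\gamma(1-\alpha)\int_r^\infty x^{\alpha-2}z(x)\,dx-\gamma r^{\alpha-1}z(r),\qquad dY'=-\gamma r^{\alpha-1}dz,
\end{equation}
where the second identity holds in the sense of distributions. We record the bounds
\begin{equation}\label{growth}
\|Y(r)\|+r\|Y'(r)\|\le Cr^{\alpha+\sigma},\qquad |G(r)|\le Cr^\epsilon.
\end{equation}

\textit{Step 2: bounded variation.} Let $L_r=\operatorname{span}\{y(x)-y(x'):x,x'\ge r\}$. These subspaces of $\R^d$ decrease with $r$. After removing at most $d$ points, $(0,\infty)$ splits into open intervals on each of which $L_r$ is constant. Let $[r_1,r_2]$ lie in one of them, and let $L$ be the common subspace.

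For $x\ge r_2$, (\ref{ineqlim}) says that
$$N_x(r)=\int_{r_1}^r\big(\phi(x)-\phi(s)\big)ds-\int_{r_1}^r\ip{y(x)-y(s)}{dz(s)}$$
is nondecreasing on $[r_1,r_2]$. Up to an affine function of $r$, the difference $N_{x'}(r)-N_x(r)$ equals $\ip{y(x)-y(x')}{z(r)}$. Since $L=L_{r_2}$, the projection of $z$ on $L$ has bounded variation on $[r_1,r_2]$.

If $e\perp L=L_{r_1}$, then $\ip ey$ is constant on $[r_1,\infty)$. So is $\ip eY$, by its definition, and so is $\ip ez$, by (\ref{Yprime}). Hence $z$ and $Y'$ are continuous and of bounded variation on $[r_1,r_2]$.

\textit{Step 3: two monotone quantities.} Keep such an interval $[r_1,r_2]$ and fix $\theta>1$. Partition any subinterval, apply (\ref{ineqlim}) on each cell with $x$ equal to $\theta$ times the right endpoint, and refine the partition. By continuity and bounded variation, we obtain the inequality of measures
\begin{equation}\label{measure}
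\ip{y(\theta r)-y(r)}{dz(r)}\le\big(\phi(\theta r)-\phi(r)\big)dr.
\end{equation}
For $\delta>0$, define $\K_\delta$ like $\K$, with the kernel $k_\delta(\theta)=(\theta-1+\delta)^{-\alpha}\theta^{-2}$. Let
$$m_\delta=-(\theta k_\delta)'=k_\delta+\alpha(\theta-1+\delta)^{-1-\alpha}\theta^{-1}\ge k_\delta\ge0.$$
For $F=y$ or $F=\phi$, differentiating $\K_\delta F(r)=r^{-1}\int_r^\infty F(x)k_\delta(x/r)\,dx$ gives
\begin{align}
r(\K_\delta F)'(r)&=\int_1^\infty\big(F(\theta r)-F(r)\big)m_\delta\,d\theta,\label{d1}\\
r(\K_\delta F)'(r)-\K_\delta F(r)&=\int_1^\infty\big(F(\theta r)-F(r)\big)(m_\delta-k_\delta)\,d\theta
+\big(F(0)-F(r)\big)\int_1^\infty k_\delta\,d\theta.\label{d2}
\end{align}
By (\ref{measure}) and (\ref{d1}), $\ip{(\K_\delta y)'}{dz}\le d(\K_\delta\phi)$. Let $\delta\downarrow0$. Then $\K_\delta y\to Y$ and $\K_\delta\phi\to G$ uniformly on $[r_1,r_2]$. Also $(\K_\delta y)'\to Y'$ uniformly, because $m_\delta\uparrow m_0$ and $\int_1^\infty(\theta-1)^{\alpha+\sigma}m_0\,d\theta<\infty$. Therefore $\ip{Y'}{dz}\le dG$ in the sense of distributions.

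By Step~2, the chain rule $d\|Y'\|^2=2\ip{Y'}{dY'}$ holds with no quadratic term. With (\ref{Yprime}), this gives $r^{1-\alpha}d\|Y'\|^2+2\gamma\,dG\ge0$. In other words,
$$E_1(r)=r^{1-\alpha}\|Y'(r)\|^2-(1-\alpha)J(r)+2\gamma G(r),\qquad J(r)=\int_0^rx^{-\alpha}\|Y'(x)\|^2dx,$$
is nondecreasing on $[r_1,r_2]$. Here $J'(r)\le Cr^{\epsilon-1}$ by (\ref{growth}). Since $E_1$ is continuous and only finitely many points were removed, it is nondecreasing on $(0,\infty)$. By (\ref{growth}), $E_1(0+)=0$. Hence
\begin{equation}\label{E1}
(1-\alpha)J(r)\le rJ'(r)+2\gamma G(r)\qquad(r>0).
\end{equation}

In case (ii), the last term of (\ref{d2}) is covered by (\ref{ineqlim}) with $x=0$. Put $S=rY'-Y$. The same limit, now with (\ref{d2}), gives $\ip S{dz}\le r^2d(G/r)$. Since $dS=-\gamma r^\alpha dz$, the function
$$E_2(r)=r^{-2-\alpha}\|S(r)\|^2-(2+\alpha)\int_r^\infty x^{-3-\alpha}\|S(x)\|^2dx+\frac{2\gamma G(r)}r$$
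is nondecreasing on $(0,\infty)$. By (\ref{growth}) it tends to zero at infinity. So in case (ii),
\begin{equation}\label{E2}
2\gamma G(r)\le3r\int_r^\infty x^{-3-\alpha}\|S(x)\|^2dx.
\end{equation}

\textit{Step 4: conclusion.} In case (i), $Y'=0$ on $[R,\infty)$ and $G(R)=\alpha B\phi(R)\le0$. Then (\ref{E1}) gives $J(R)=0$, so $Y'\equiv0$.

In case (ii), choose $\beta$ with $\epsilon<\beta<\alpha(1-\alpha)/25$, and put
$$N=\int_0^\infty\min\{1,x^{-\beta}\}\,dJ(x)<\infty.$$
Insert (\ref{E2}) in (\ref{E1}), multiply by $r^{-1-\beta}$, and integrate over $r\ge1$. As $\beta<1/2$,
$$\frac{1-\alpha}\beta N\le N+6\int_1^\infty x^{-2-\alpha-\beta}\|S(x)\|^2dx.$$
Since $Y(0+)=0$, the Cauchy--Schwarz inequality gives
$\|S(x)\|^2\le2x^{2+\alpha}J'(x)+2x\int_0^xs^\alpha dJ(s)$. Therefore
$$\frac{1-\alpha}\beta N\le13N+\frac{12}{\alpha+\beta}\int_0^\infty s^\alpha\max\{1,s\}^{-\alpha-\beta}dJ(s)\le\frac{25}\alpha N.$$
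The choice of $\beta$ forces $N=0$, so again $Y'\equiv0$.

In both cases (\ref{Yprime}) shows that $z$ is constant, and $z(0)=0$. \hfill$\square$

\subsection{Proof of Theorem 2}

It suffices to treat $\epsilon$ as in (\ref{exponents}). We claim that $X_T$ is bounded over all $T$ and all runs on $\F_d(1,1)$. Given this claim, Lemma~2 with $s=0$ and (\ref{conv}) give
$$f(\w_t)-f(\w_*)\le C\big(t^{\epsilon-1-\alpha}+t^{2\sigma-2}\big)=2Ct^{-1-\alpha+\epsilon}.$$

Suppose the claim fails. Take a sequence of runs and horizons along which $X=X_T\to\infty$. We suppress the index of the sequence. By shortening $T$, we may assume that
$$\|\Z_{T+1}-\Z_{T+1-\tau}\|=X\tau^\sigma\qquad\text{for some }1\le\tau\le T+1.$$
Since $\|\p_t\|\le2$, we have $X\le2\tau^{1-\sigma}$, so $\tau\to\infty$. Pass to a subsequence with $T/\tau\to R\in[1,\infty]$. For $r\in\{0,1/\tau,2/\tau,\dots\}$ define
$$\tilde z(r)=\frac{\Z_{T-\tau r}-\Z_T}{X\tau^\sigma},\qquad
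\tilde y(r)=\frac{\U_{T-\tau r}-\U_T}{X\tau^{\alpha+\sigma}},\qquad
\tilde\phi(r)=\frac{\Phi_{T-\tau r}-\Phi_T}{X^2\tau^\epsilon},$$
and interpolate linearly. These functions vanish at $0$. By the definition of $X$ and Lemma~2, their global H\"older constants of orders $\sigma$, $\alpha+\sigma$ and $\epsilon$ are uniformly bounded. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to functions $z,y,\phi$ with the same bounds. Also, $\|\tilde z(1)\|$ differs from $1$ by at most $2\tau^{-\sigma}$, so $\|z(1)\|=1$. We check the remaining hypotheses of Lemma~3.

Take $t=T$ and $\ell=\lfloor\tau r\rfloor$ in (\ref{Uinc}), and divide by $X\tau^{\alpha+\sigma}$. By (\ref{kernel}), the terms with $n/\tau$ within $\eta$ of $0$ or $r$ contribute $O(\eta^\alpha)$ for large $\tau$. The terms with $n/\tau>1/\eta$ contribute $O(\eta^{1-\alpha-\sigma})$. The remaining terms converge as a Riemann sum, since $b_n\sim n^{\alpha-1}/\Gamma(\alpha)$. Letting $\eta\to0$ proves (\ref{ylim}).

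Next, take $I=\{t:\tau r_1\le T-t\le\tau r_2\}$ and $s=T-\lceil\tau x\rceil$ in (\ref{window}), and divide by $X^2\tau^{1+\epsilon}$. The terms in $\Phi$ converge to $\int_{r_1}^{r_2}(\phi(r)-\phi(x))\,dr$. For the inner products, cut $I$ into $k$ nearly equal blocks, and on each block replace $\U_t$ by its first value. By (\ref{youngd}), this changes the normalized sum by $O(k^{-\epsilon})$, uniformly along the sequence. What remains converges to a Riemann--Stieltjes sum with $k$ cells. Letting $k\to\infty$, we find
$$\frac1{X^2\tau^{1+\epsilon}}\sum_{t\in I}\ip{\p_t}{\U_t-\U_s}\longrightarrow-\int_{r_1}^{r_2}\ip{y(r)-y(x)}{dz(r)},$$
where the minus sign comes from the reversal of time. If $x\ge r_2$, then $s\le\min I$, and the first case of (\ref{window}) gives (\ref{ineqlim}).

If $R<\infty$, then (i) holds, because $\U_t$ and $\Phi_t$ vanish for $t\le0$ and $\Phi_T\ge0$. If $R=\infty$, take $x=0$, so that $s=T$. The normalized right side of (\ref{window}) is then $O((\tau/T)^{1-\alpha-\sigma})$, which tends to zero, so (ii) holds.

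Lemma~3 now gives $z\equiv0$, which contradicts $\|z(1)\|=1$. \hfill$\square$

\subsection{Proof of Theorem 3}

Write $\hat w=\sum_{k<T}c_kv_k$. For $h(w)=-w$, every $v_k$ equals $1$ and $w_*=1$. The error is $\frac12(1-\sum_kc_k)^2$.

For $h(w)=\max\{0,-w\}$ we have $w_*=0$. Fix $k<T$, and let the oracle use the slope $-1$ for $h$ at call $k$ and the slope $0$ at all other calls. These answers are valid, because $w_t=0$ for $t\le k$ and $w_t=c_{t,k}\ge0$ for $t>k$. Then $\hat w=c_k$, and the error is at least $c_k^2/2$.

The $T+1$ numbers $c_0,\dots,c_{T-1},1-\sum_kc_k$ sum to one, so one of them is at least $1/(T+1)$. This proves the first statement.

For the second, add a loss that depends only on a second coordinate, and construct it along the run. Whenever a new value of this coordinate is queried, assign to it a slope in $(-1,1)$. Choose the slope so that slopes increase strictly with the coordinate, and so that all slopes are linearly independent over the field generated by the $c_{t,k}$. This field is countable, so the choice is possible. The slopes extend to a convex $1$-Lipschitz loss.

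Call two times equivalent if their second coordinates agree. By linear independence, equivalent queries put the same total weight on each class. In particular, no query puts weight on its own class, since the first member of the class does not. We may therefore repeat the argument above with classes in place of times, using the slope $-1$ on one whole class. Equal queries now receive equal answers. The Lipschitz constant is at most $\sqrt2$, which costs a factor of two. \hfill$\square$

\subsection{Proof of Theorem 4}

\textit{(1)} Take the $2$-Lipschitz function
$$h(x,y)=\max\Big\{|y-1|,\ \frac1{2T}-\frac x{\sqrt{2T}}\Big\}-y.$$
If $x_t=0$ and $|y_t-1|>1/(2T)$, then $\vv_t=(0,\,1-\operatorname{sign}(y_t-1))$. Starting from $\w_1=\mathbf 0$, induction in (\ref{gda}) gives, for $t\le T$,
$$x_{t+1}=0,\qquad y_{t+1}-1=(-1)^{t+1}\frac{\lceil t/2\rceil}{A_t},\qquad |y_{t+1}-1|\ge\frac1{t+1}.$$
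On the line $x=0$ we have $f\ge\frac1{2T}-\frac12$, whereas $f(1/\sqrt{2T},1)=\frac1{4T}-\frac12$. The error is thus at least $1/(4T)$, which is $M^2/(16T)$ for $M=2$.

\textit{(2)} With $a_t=t$, eliminating $\w_t^+$ shows that (\ref{scpda}) is equivalent to
\begin{equation}\label{threeterm}
4\vv_t=(t+1)(t+2)\w_{t+1}-(t+1)(2t-1)\w_t+(t-1)^2\w_{t-1},\qquad t\ge1.
\end{equation}
We prescribe the trajectory, and then show that the subgradients required by (\ref{threeterm}) come from a convex function.

Identify $\R^2$ with $\mathbb C$. Let $\zeta_1=0$ and $\zeta_t=t^5e^{12i\sqrt t}$ for $t\ge2$. Let $-g_t$ be the value of $\vv_t$ that (\ref{threeterm}) assigns to this sequence. As a function of real $t$, the spiral satisfies
$$\zeta'/\zeta=6it^{-1/2}+5/t,\qquad \zeta''/\zeta=-36/t+57it^{-3/2}+O(t^{-2}),\qquad \zeta^{(n)}/\zeta=O(t^{-n/2}).$$
Taylor expansion of (\ref{threeterm}) gives $-4g_t=t^2\zeta''+5t\zeta'+O(|\zeta|)=\big(-36t+87i\sqrt t+O(1)\big)\zeta_t$. Let $H(\zeta)=\frac{45}{11}|\zeta|^{11/5}$, so that $\nabla H(\zeta_t)=9t\zeta_t$ and $\nabla^2H(\zeta)\succeq9|\zeta|^{1/5}I$. Then
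$$|g_t-\nabla H(\zeta_t)|=(21.75+o(1))\sqrt t\,|\zeta_t|.$$

Consider the convex function $D_t(\zeta)=H(\zeta)-H(\zeta_t)-\ip{g_t}{\zeta-\zeta_t}$, which vanishes at $\zeta_t$. On the circle of radius $\rho_t=4.9|\zeta_t|/\sqrt t$ around $\zeta_t$,
$$D_t\ge\tfrac92(1-o(1))\,t\rho_t^2-(21.75+o(1))\sqrt t\,|\zeta_t|\rho_t=(0.3-o(1))\sqrt t\,|\zeta_t|\rho_t.$$
For large $t$, convexity therefore makes $D_t$ positive outside this circle.

For large $t$, every $\zeta_s$ with $s\ne t$ lies outside the circle. This is clear for $s=1$. Otherwise, put $x=12(\sqrt s-\sqrt t)$, so that
$$\zeta_s/\zeta_t=\big(1+x/(12\sqrt t)\big)^{10}e^{ix}.$$
If $|x|\ge6$, the modulus of this ratio differs from $1$ by at least $(5-o(1))/\sqrt t$. If $|x|<6$, then $|x|\ge(6-o(1))/\sqrt t$ and $2\pi-|x|>0.28$. The ray of angle $x$ is then at distance at least $(6-o(1))/\sqrt t$ from $1$.

Hence there is $t_0$ such that $D_t(\zeta_s)\ge0$ for all $t>t_0$ and all $s$. Since $H$ grows superlinearly, there is also $K_0$ such that $D_t\ge-K_0$ everywhere, for all $t\le t_0$.

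A third coordinate repairs these first $t_0$ inequalities. Run SC-PDA on the line with the loss $\chi(y)=-y+\delta\sqrt{1+y^2}$. Its iterates satisfy $|y_t-(1-1/A_t)|\le\delta$ for all $t$. For small fixed $\delta>0$, each $y_t$ with $t\le t_0$ is therefore bounded away from all other $y_s$. By strict convexity, there is $c_0>0$ with
$$\chi(y_s)-\chi(y_t)-\chi'(y_t)(y_s-y_t)\ge c_0\qquad(t\le t_0,\ s\ne t).$$
Choose $K>0$ with $K^2c_0\ge K_0$, and set
$$\w_t=(\zeta_t,Ky_t),\qquad \mathbf g_t=(g_t,K\chi'(y_t)),\qquad h_t=H(\zeta_t)+K^2\chi(y_t).$$
Then $h_s\ge h_t+\ip{\mathbf g_t}{\w_s-\w_t}$ for all $s,t\ge1$. The convex function
$$h(\w)=\max_{t\le T}\big\{h_t+\ip{\mathbf g_t}{\w-\w_t}\big\}$$
thus has value $h_t$ and subgradient $\mathbf g_t$ at $\w_t$, for each $t\le T$. By (\ref{threeterm}), the points $\w_1=\mathbf 0,\w_2,\dots,\w_T$ form a run of SC-PDA on $f=h+\frac12\|\cdot\|^2$.

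The Lipschitz constant of $h$ is $M=O(T^6)$, while
$$f(\w_T)-f(\w_*)\ge f(\w_T)-f(\w_1)\ge\tfrac{45}{11}T^{11}-O(1).$$
For large $T$ the error is at least $cM^2/T$. Rescaling gives the statement for any $\mu$ and $M$. \hfill$\square$

\end{document}
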